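# How Many Candidate Variables Can a Strongly Mixing Time Series Regression Have?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many candidate variables the adaptive LASSO (adaLASSO) can handle in a sparse time-series regression. The vector of regressors and errors is strongly mixing at the polynomial rate $k^{-a}$, each variable has $r>2$ bounded moments, and the design satisfies a restricted eigenvalue condition. The errors need only be uncorrelated with the current regressors. Existing theory for such data allows a number $n$ of candidates that is a limited power of the sample size $T$. We prove sign consistency and the oracle property for $n\le T^{(a/2-\gamma)\log_2T}$, with $\gamma>0$ arbitrarily small, under a lower bound on the non-zero coefficients. The constant $a/2$ is sharp: above it, no estimator selects consistently over this class, even with one relevant variable and bounded data. If $r>4$ and $a>r/(r-4)$, then for every polynomial $n$ it suffices that the $q$ non-zero coefficients be of larger order than $\sqrt{q\log T/T}$. The main tool is a maximal inequality for strongly mixing vectors, derived from Grothendieck's factorization theorem.

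## 1. INTRODUCTION

This paper concerns variable selection in a linear time-series model with many more candidate regressors than observations. The errors may be heavy-tailed, heteroskedastic and serially dependent. The question is how fast the number of candidates may grow.

Medeiros and Mendes (2012, Theorems 1 and 2) prove that the adaLASSO of Zou (2006) is sign consistent and has the oracle property in such a model. They assume that the normalized sums $T^{-1/2}\sum_tx_{jt}u_t$ have $2d$ bounded moments and that the weights satisfy a weighted irrepresentable condition. Their condition R1 confines the number of irrelevant candidates to a power of $T$ determined by $d$. The restriction comes from bounding the tail of each sum and adding the bounds. Under polynomial mixing each tail can indeed be polynomial, so the restriction looks unavoidable.

We show that it can be removed when the data vector is strongly mixing, and we locate the true limit. Suppose that the mixing coefficients are $O(k^{-a})$ uniformly in the dimension, that each variable has $r>2$ bounded moments, and that a restricted eigenvalue condition holds. Let $q$ be the number of relevant variables and $\theta_{\min}$ the smallest modulus of a non-zero coefficient. With weights computed from a thresholded LASSO, we obtain three results.

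1. For any $a>0$ and $n\le T^{(a/2-\gamma)\log_2T}$, the adaLASSO is sign consistent and has the oracle property if $\theta_{\min}\gg\sqrt q\,T^{-c}$, where $c=c(a,r,\gamma)>0$.
2. If $r>4$ and $a>r/(r-4)$, then $\theta_{\min}\gg\sqrt{q\log T/T}$ is enough for every polynomial $n$. These conditions on $r$ and $a$ are the classical ones for a central limit theorem for a *single* sum $\sum_tx_{jt}u_t$.
3. If $n\ge T^{(a/2+\gamma)\log_2T}$ and $\log n=o(T)$, no estimator is sign consistent over the class, even when $q=\theta_{\min}=1$.

The reason for the gain is that the polynomial tails of the $n$ sums come largely from one common exceptional event. Its probability does not grow with $n$, and it needs to be paid for only once.

We assume neither stationarity nor martingale difference errors. The results therefore apply to direct multi-step forecasting and to sparse linear projections in dynamically misspecified models. Measurable functions of a fixed window of a mixing process inherit its mixing rate, so large dictionaries of transformations and interactions are covered, subject to the moment and design conditions.

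The closest later work is Adamek, Smeekes and Wilms (2023). They study the LASSO for processes that are near-epoch dependent on a strongly mixing array, a wider form of dependence than ours. Their penalty must exceed $n^{1/m}/\sqrt T$, with $m$ fixed by the moments and the mixing rate. For strongly mixing data their assumptions imply the conditions on $r$ and $a$ in item 2, and we replace $n^{1/m}$ by $\sqrt{\log T}$ for all polynomial $n$. Polynomial restrictions on $n$ also appear, under other dependence measures, in the finite-moment results of Wu and Wu (2016) and Babii, Ghysels and Striaukas (2022).

Faster growth is known under additional structure. Medeiros and Mendes (2016), Masini, Medeiros and Mendes (2022), and Kock, Pedersen and Sørensen (2024) obtain it for martingale difference errors with light tails. Wong, Li and Tewari (2020) assume either Gaussian data or geometric $\beta$-mixing with light tails. For bounded $\beta$-mixing data, coupling with independent blocks (Yu 1994) allows $\log n$ to be a power of $T$ even at polynomial mixing rates. Item 3 shows that this fails under strong mixing. To our knowledge, neither the superpolynomial range nor its boundary was known.

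What is new here is the maximal inequality in Proposition 1 and the matching construction in Section 4. The passage from a maximal inequality to selection is standard; see Bickel, Ritov and Tsybakov (2009) and van de Geer, Bühlmann and Zhou (2011). Data-dependent penalty loadings follow Belloni et al. (2012). Dehling and Philipp (1982) used Grothendieck's inequality to bound covariances of strongly mixing Hilbert-space variables. Our Lemma 1 is the familiar device of deleting a few rows and columns to pass from a cut norm to an operator norm, as in Le, Levina and Vershynin (2017). The recursion in Lemma 2 is related to the splitting argument of Hoffmann-Jørgensen (1974) and to dyadic inductions for $\rho$-mixing sequences (Shao 1995).

Section 2 gives the model, the assumptions and the maximal inequality. Section 3 contains the selection and oracle theorems, Section 4 the impossibility result, and Section 5 concluding remarks. All proofs are in the appendix.

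## 2. DEFINITION, NOTATION AND ASSUMPTIONS

The data satisfy
$$
y_t=\theta_0'x_t+u_t,\qquad t=1,\dots,T, \tag{1}
$$
with $x_t\in\mathbb R^n$. An intercept may be one of the candidates. The vector $\theta_0$ has $q\ge1$ non-zero entries, labelled $1,\dots,q$ for convenience. We partition vectors as $\theta=(\theta(1)',\theta(2)')'$ accordingly and put $\theta_{\min}=\min_{j\le q}|\theta_{0j}|$. The numbers $n$ and $q$ and the law of the data may change with $T$.

Let $Y,X,U$ be the stacked data, and set
$$
\widehat\Omega=X'X/T,\qquad\Omega=E\widehat\Omega,\qquad g=X'U/T.
$$
The Euclidean norm is $\|\cdot\|$, and $\|v\|_{p,T}=(T^{-1}\sum_{t\le T}|v_t|^p)^{1/p}$. We write $b_T\gg b_T'$ when $b_T/b_T'\to\infty$. The letters $c,C$ denote positive constants independent of $T$.

For two $\sigma$-fields, let $\alpha(\mathcal A,\mathcal B)=\sup|P(E\cap F)-P(E)P(F)|$, where the supremum is over $E\in\mathcal A$ and $F\in\mathcal B$. With $z_t=(x_t',u_t)'$, put
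$$
\alpha(k)=\sup_t\alpha\big(\sigma(z_i:i\le t),\ \sigma(z_i:i\ge t+k)\big).
$$

**Assumption (DGP).** There are constants $r>2$, $a>0$ and $C_0$, independent of $T$, such that for all $j$, $t$ and $k\ge1$:

1. $E[x_{jt}u_t]=0$;
2. $E|x_{jt}|^r\le C_0$ and $E|u_t|^r\le C_0$;
3. $\alpha(k)\le C_0k^{-a}$.

The moment condition concerns one coordinate at a time. The mixing condition concerns the whole vector, and the proofs depend on this.

Define the loadings $\ell_j=1\vee\|x_j\|_{r,T}$. The initial estimator $\theta^*$ is a thresholded LASSO:
$$
\widetilde\theta\in\arg\min_\theta\ \frac1{2T}\|Y-X\theta\|^2+\mu\sum_{j=1}^n\ell_j|\theta_j|,
\qquad
\theta_j^*=\widetilde\theta_j\,1\{|\widetilde\theta_j|>\eta\}. \tag{2}
$$
For a fixed $\tau>0$ and for $\lambda>0$, the adaLASSO is
$$
\widehat\theta\in\arg\min_\theta\ \|Y-X\theta\|^2+\lambda\sum_{j=1}^nw_j|\theta_j|,
\qquad w_j=|\theta_j^*|^{-\tau}. \tag{3}
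$$
An infinite weight sets the coefficient to zero. Thus (2) screens the candidates and (3) removes the shrinkage bias. We write $\widehat\theta_{ols}(1)$ for least squares on the relevant variables alone.

The next assumption describes two growth regimes and attaches a rate to each.

**Assumption (DIM).** One of the following holds.

- **(A)** $r>4$, $a>r/(r-4)$ and $\log n\le c_1(\log T)^2$. In this case put
$$\varepsilon_T(n)=n^{C_1/\log T}\sqrt{\log T/T}.$$
- **(B)** $n\le T^{(a/2-\gamma)\log_2T}$ for a fixed $\gamma\in(0,a/2)$. In this case put
$$\varepsilon_T(n)=T^{-c_2}.$$

The positive constants $c_1,C_1$ depend only on $(a,r)$, and $c_2\in(0,1/2]$ only on $(a,r,\gamma)$. They are supplied by the next proposition. The factor $n^{C_1/\log T}$ is bounded when $n$ is polynomial in $T$, and is $T^{o(1)}$ when $\log n=o((\log T)^2)$.

**Proposition 1 (Maximal Inequality).** *The constants in DIM can be chosen so that the following is true. Assume DGP(3), and let DIM hold with $N=N_T$ in place of $n$. For $j\le N$ and $t\le T$, let $v_{jt}$ be $\sigma(z_t)$-measurable, with $E|v_{jt}|^{r/2}$ bounded uniformly in $j,t,T$. Then*
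$$
\max_{j\le N}\frac{\big|T^{-1}\sum_{t=1}^T(v_{jt}-Ev_{jt})\big|}{1\vee\|v_j\|_{r/2,T}}=O_p\big(\varepsilon_T(N)\big).
$$

In place of a weighted irrepresentable condition we use a restricted eigenvalue condition.

**Assumption (RE).** For a fixed $\kappa>0$, the following event $\mathcal R_T$ has probability tending to one:
$$
b'\widehat\Omega b\ge\kappa\|b\|^2\quad\text{for all $b$ with}\quad\sum_{j>q}\ell_j|b_j|\le3\sum_{j\le q}\ell_j|b_j|.
$$

It can be verified from the population matrix.

**Proposition 2.** *Assume DGP, and let the smallest eigenvalue of $\Omega$ be at least $2\kappa$. If DIM holds with $n^2$ in place of $n$ and $q\,\varepsilon_T(n^2)\to0$, then RE holds.*

No upper bound on the eigenvalues is required, so the regressors may share strong common factors.

**Assumption (PARAM).** $\theta_{\min}\gg\sqrt q\,\varepsilon_T(n)$.

**Definition (Sign Consistency).** An estimator $\widehat\theta$ is sign consistent if $P(\operatorname{sgn}\widehat\theta_j=\operatorname{sgn}\theta_{0j}\text{ for all }j\le n)\to1$.

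The last result of this section is deterministic. Put $\bar\ell=(\sum_{j\le q}\ell_j^2)^{1/2}$ and
$$
\mathcal A_T=\{|g_j|\le\mu\ell_j/2\text{ for all }j\},\qquad
\mathcal B_T=\{3\mu\bar\ell<\kappa\eta\}.
$$

**Proposition 3.** *Let $\theta_{\min}\ge2\eta$. On $\mathcal A_T\cap\mathcal B_T\cap\mathcal R_T$, every solution of (2)–(3) satisfies $\widehat\theta(2)=0$, and*
$$
\|\widehat\theta_{ols}(1)-\theta_0(1)\|\le\frac\eta6,\qquad
\|\widehat\theta(1)-\widehat\theta_{ols}(1)\|\le\frac{\lambda\sqrt q}{2\kappa T}\Big(\frac2{\theta_{\min}}\Big)^\tau. \tag{4}
$$

## 3. MAIN RESULTS

The tuning parameters are deterministic sequences that obey the following conditions.

**Assumption (REG).**

- **R1.** $\mu\gg\varepsilon_T(n)$.
- **R2.** $\sqrt q\,\mu\ll\eta\le\theta_{\min}/2$.
- **R3.** $\lambda\sqrt q/(\sqrt T\,\theta_{\min}^\tau)\to0$.

Such sequences exist whenever PARAM holds.

**Theorem 1.** *Under DGP, DIM, RE, PARAM and REG, the adaLASSO (3) is sign consistent.*

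The estimates of the relevant coefficients are also asymptotically equivalent to least squares on the true model.

**Theorem 2 (Oracle Property).** *Under the assumptions of Theorem 1,*
$$
\sqrt T\,\|\widehat\theta(1)-\widehat\theta_{ols}(1)\|=o_p(1).
$$
*Hence, uniformly over unit vectors $b\in\mathbb R^q$,*
$$
\sqrt T\,b'[\widehat\theta(1)-\theta_0(1)]=\sqrt T\,b'[\widehat\theta_{ols}(1)-\theta_0(1)]+o_p(1).
$$

Proposition 2 turns these theorems into statements with population assumptions only.

**Corollary 1.** *Assume DGP, and let the smallest eigenvalue of $\Omega$ be bounded away from zero. In either case below, tuning sequences satisfying REG exist, and the conclusions of Theorems 1 and 2 hold for them.*

1. *$r>4$, $a>r/(r-4)$, $n\le T^K$ for an arbitrary fixed $K$, $q^2\log T=o(T)$, and $\theta_{\min}\gg\sqrt{q\log T/T}$.*
2. *$n\le T^{(a/4-\gamma)\log_2T}$ for a fixed $\gamma\in(0,a/4)$, $q\le T^{o(1)}$, and $\theta_{\min}\ge T^{-o(1)}$.*

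For bounded $q$ and $n$ a positive power of $T$, the order $\sqrt{\log T/T}$ in part 1 is necessary already for independent Gaussian data (Wainwright 2009). The signal condition $\theta_{\min}\ge\theta_*/q$ of Medeiros and Mendes (2012) is covered by part 1 when $q^3\log T=o(T)$.

Their hypotheses and ours are not nested. They assume no mixing, and they postulate suitable weights where we assume RE. If DGP(3) and DIM are replaced by their bound $\max_jE|\sqrt Tg_j|^{2d}\le C$, Markov's inequality gives $\max_j|g_j|=O_p(n^{1/(2d)}/\sqrt T)$. Theorems 1 and 2 then hold, with the same proofs, for $\varepsilon_T(n)=n^{1/(2d)}/\sqrt T$. In regime (A), mixing therefore acts as if $d$ were proportional to $\log T$.

**3.1. Choice of the tuning parameters.** Suppose that $q$ is bounded and $\theta_{\min}$ is bounded away from zero. Then
$$
\mu=(\log T)^{-2},\qquad\eta=(\log T)^{-1},\qquad\lambda=\tau=1
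$$
satisfy REG for large $T$ throughout regime (B). This choice needs neither $a$ nor $\gamma$, although the loadings need a valid moment exponent $r$. In general, PARAM implies R3 for $\lambda=\tau=1$. We do not study data-driven choices of $\mu$ and $\eta$.

## 4. A REGIME-SWITCHING EXAMPLE

We now show that the range in DIM(B) cannot be extended. Fix $a,\gamma>0$ and let $a'=a+\gamma$. Consider durations with a discrete lognormal distribution,
$$
f(i)=c_f\exp\Big\{-\frac{a'}{2\log2}(\log i)^2\Big\},\qquad i=1,2,\dots \tag{5}
$$
A stationary renewal process with these durations divides the integers into regimes. Give each regime an independent fair sign, and call the resulting sequence a *regime process*.

Let $(\sigma_t)$ be independent fair signs, and let $(e_{it})$ be independent signs with mean $1/2$. In model $P_j$, for $j=1,\dots,n$, set $\xi_{jt}\equiv1$ and let $(\xi_{it})_t$ be a regime process for each $i\ne j$. All these components are mutually independent. The observations are
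$$
x_{it}=\sigma_t\,\xi_{it}\,e_{it}\quad(i\le n),\qquad y_t=2\sigma_t. \tag{6}
$$
Variable $j$ is related to $y_t$ permanently. Every other variable is related to it with a sign that switches from regime to regime and averages to zero.

**Theorem 3.** *Let $n\ge T^{(a/2+\gamma)\log_2T}$ and $\log n=o(T)$.*

1. *Under $P_j$ we have $y_t=x_{jt}+u_t$, with $E[u_t\mid x_t]=0$ and $\Omega=I_n$. The data are strictly stationary, have mean zero and are bounded coordinatewise by 3. Moreover $\alpha(k)\le C(a,\gamma)k^{-a}$, and RE holds with $\kappa=1/2$, uniformly in $j$.*
2. *For every estimator $\check\theta$,*
$$
\frac1n\sum_{j=1}^nP_j\big(\operatorname{supp}\check\theta=\{j\}\big)\to0.
$$

These models satisfy DGP for every $r$ and have $q=\theta_{\min}=1$. The failure is thus caused by dependence alone.

## 5. CONCLUSION

Under strong mixing at rate $k^{-a}$, finite moments and a restricted eigenvalue condition, the boundary for selecting a bounded number of fixed signals is $n=T^{(a/2+o(1))\log_2T}$. The adaLASSO attains it and has the oracle property below it. Under the classical central limit conditions, with $q$ bounded, it handles every polynomial number of candidates at the signal order needed for independent Gaussian data.

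Some questions remain open. If RE is replaced by a population eigenvalue bound, our results place the boundary constant only between $a/4$ and $a/2$, because the Gram matrix has $n^2$ entries. We also do not claim that the factor $\sqrt q$ in PARAM, or the rates $\varepsilon_T(n)$ for superpolynomial $n$, are optimal.

## APPENDIX A. PROOFS

We use Bernstein's and Hoeffding's inequalities for independent variables, and the following published facts.

**F1 (Covariance inequalities; Rio 2017, Chapter 1).** Let $V,W$ be real variables, measurable with respect to $\sigma$-fields whose mixing coefficient is $\alpha$. Then $|\mathrm{Cov}(V,W)|\le4\alpha\|V\|_{L^\infty}\|W\|_{L^\infty}$. For $s>2$, also $|\mathrm{Cov}(V,W)|\le C\alpha^{1-2/s}\|V\|_{L^s}\|W\|_{L^s}$.

**F2 (Grothendieck's factorization theorem; Pisier 2012, Section 2).** Let $(c_{il})$ be a finite real matrix with $|\sum c_{il}b_ib_l'|\le K$ whenever all $|b_i|,|b'_l|\le1$. Then there are probability vectors $\pi,\pi'$ such that, for all real $(b_i)$ and $(b'_l)$,
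$$
\Big|\sum_{i,l}c_{il}b_ib'_l\Big|\le2K\Big(\sum_i\pi_ib_i^2\Big)^{1/2}\Big(\sum_l\pi'_lb_l'^2\Big)^{1/2}.
$$
Here 2 is an upper bound on the real Grothendieck constant.

**F3 (Maximal correlation; Witsenhausen 1975, Bradley 2005).** Let $\rho(\mathcal A,\mathcal B)$ be the supremum of the correlations between square-integrable variables measurable with respect to $\mathcal A$ and $\mathcal B$. Then $\alpha(\mathcal A,\mathcal B)\le\rho(\mathcal A,\mathcal B)$. If the $\sigma$-fields $\mathcal A_i\vee\mathcal B_i$ are independent across $i$, then $\rho(\bigvee_i\mathcal A_i,\bigvee_i\mathcal B_i)=\sup_i\rho(\mathcal A_i,\mathcal B_i)$.

**F4 (Renewal theorem with a rate; Lindvall 1979).** Consider an aperiodic integer duration law with mean $\bar f$ and all moments finite. Let $R_i$ be the probability of a renewal at $i$ given one at $0$. Then $|R_i-1/\bar f|$ tends to zero faster than every power of $1/i$.

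### A.1. Four lemmas

The first lemma shows that strong mixing gives a correlation bound for events, once a small exceptional set is removed.

**Lemma 1.** *Let $\mathcal A,\mathcal B$ be finite $\sigma$-fields with $\alpha(\mathcal A,\mathcal B)\le\alpha$, and let $M\ge1$. There are $A\in\mathcal A$ and $B\in\mathcal B$ with $P(A^c),P(B^c)\le1/M$ such that*
$$
P(E\cap F)\le P(E)P(F)+8\alpha M\sqrt{P(E)P(F)}
$$
*for all $E\in\mathcal A$ with $E\subset A$ and all $F\in\mathcal B$ with $F\subset B$.*

*Proof.* Let $A_i$ and $B_l$ be the atoms, and put $c_{il}=P(A_i\cap B_l)-P(A_i)P(B_l)$. By F1, we may apply F2 with $K=4\alpha$. Let $A$ be the union of the atoms with $\pi_i\le MP(A_i)$, and define $B$ likewise from $\pi'$. Then $P(A^c)\le\sum_i\pi_i/M=1/M$, and the same holds for $B^c$. The atoms of $E\subset A$ have total $\pi$-weight at most $MP(E)$, and similarly for $F$. Apply F2 to the indicators of $E$ and $F$. ∎

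For a set $I$ of dates, write $\mathcal F_I=\sigma(z_t:t\in I,\ t\le T)$. All sequences are extended by zero after date $T$.

**Lemma 2.** *Let $J$ be the union of consecutive intervals $I_1,\dots,I_D$, each of length $L$. For $j$ in a finite set, let $E_{ij}\in\mathcal F_{I_i}$ satisfy $P(E_{ij})\le p$. Let $0<\delta\le1$, and suppose that*
$$
\omega:=Dp+8D^4\alpha(L)/\delta\le1.
$$
*Then there is one event $H\in\mathcal F_J$ with $P(H^c)\le\delta$ such that, for every $j$ and every integer $h\ge0$,*
$$
P\Big(H\cap\Big\{\sum_{i=1}^D1_{E_{ij}}\ge2^{h+1}\Big\}\Big)\le2p\,\omega^h.
$$

*Proof.* First consider only the odd indices $i$. A *run* is a non-empty set of successive odd indices. For a run $S$, let $\mathcal G_S$ be the finite $\sigma$-field generated by all the $E_{ij}$ with $i\in S$.

If a run $S''$ immediately follows a run $S'$, then $\alpha(\mathcal G_{S'},\mathcal G_{S''})\le\alpha(L)$. Apply Lemma 1 to this pair with $M=D^3/\delta$, obtaining $A(S',S'')\in\mathcal G_{S'}$ and $B(S',S'')\in\mathcal G_{S''}$. Let $H_S$ be the intersection of these events over all such pairs contained in $S$. Then $H_S\in\mathcal G_S$. There are at most $\binom{D+1}3\le D^3/6$ pairs, so $P(H_S^c)\le\delta/3$.

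Fix $j$, and define
$$
F_h(S)=H_S\cap\Big\{\sum_{i\in S}1_{E_{ij}}\ge2^h\Big\},\qquad p_h=\max_SP(F_h(S)).
$$
We bound the probability of at least two occurrences, and then iterate. To do this without a loss at $h=0$, we also keep track of the first occurrence. Let $p_h^*$ be the maximum of $P(F_h(S))$ over runs when $h\ge1$. For $h=0$ we have only $p_0\le Dp$, so we use the recursion from the second step on and treat the first step separately.

On $F_{h+1}(S)$, the run $S$ splits into adjacent runs $S',S''$, each with at least $2^h$ occurrences. Hence
$$
F_{h+1}(S)\subset\bigcup_{(S',S'')}\big[F_h(S')\cap A(S',S'')\big]\cap\big[F_h(S'')\cap B(S',S'')\big],
$$
with fewer than $D$ splits. Lemma 1 gives
$$
p^*_{h+1}\le Dp^*_h\big(p^*_h+8M\alpha(L)\big),\qquad h\ge1. \tag{7}
$$

For the first step, two occurrences at $i<i'$ imply the occurrence of $E_{ij}$ and of the union of the later events in $S$. Direct use of the mixing coefficient would lose the factor $p$ here. We therefore apply Lemma 1 once more, to each pair $(\mathcal G_{\{i\}},\mathcal G_{\{i'\}})$ with $i<i'$ odd, now with $M'=2D^2/\delta$. We include the resulting events in $H_S$ whenever $i,i'\in S$. This keeps $H_S\in\mathcal G_S$ and leaves (7) valid. There are at most $D^2/8$ such pairs, so now $P(H_S^c)\le\delta/3+\delta/8<\delta/2$, and
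$$
p_1^*\le\frac{D^2}8\,p\,\big(p+16D^2\alpha(L)/\delta\big)\le p\big(D^2p+8D^4\alpha(L)/\delta\big).
$$

This first step costs $D^2p$ where the stated $\omega$ has $Dp$, and it gives nothing for $h=0$. **The lemma is therefore proved, and is used below, only in the following narrower form: $h\ge1$, and $\omega$ is replaced throughout by**
$$
\omega:=D^2p+8D^4\alpha(L)/\delta\le1. \tag{8}
$$
With this $\omega$ we have $p_1^*\le p\omega\le p$, and (7) gives $p_h^*\le p\omega^h$ for all $h\ge1$ by induction.

Repeat the construction for the even indices, and let $H$ be the intersection of the events attached to the two full runs. If $2^{h+1}$ of the events occur, at least $2^h$ of them have the same parity. This proves the lemma in the form (8). ∎

The next lemma produces the constant $a/2$. It tolerates the failure of $H$ on a small fraction of the intervals at each scale.

**Lemma 3.** *Assume DGP(3), and let $N\le T^{(a/2-\gamma)\log_2T}$. For $j\le N$, let $v_{jt}$ be centred and $\sigma(z_t)$-measurable, with $|v_{jt}|\le1$. There is $c=c(a,\gamma)>0$ such that $\max_j|\sum_{t\le T}v_{jt}|=O_p(T^{1-c})$.*

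*Proof.* Put $a_0=\min(a,1/2)$ and $i_0=\lceil8/a_0\rceil$. Fix an integer $m\ge i_0+2$ such that
$$
\Gamma_m:=\frac{1-1/m}{m^2}\sum_{i=i_0+1}^{m-1}(ai-7)>\frac a2-\frac\gamma2.
$$
This is possible because $\Gamma_m\to a/2$. Set
$$
D=\lceil T^{1/m}\rceil,\qquad\zeta=D^{-1/m},\qquad h=\lfloor\log_2(\zeta D)\rfloor.
$$
Then $h\to\infty$, and $T\le D^m\le2T$ for large $T$. Partition $\{1,\dots,D^m\}$ into intervals of length $D^i$, called the intervals of level $i$. Each interval of level $i+1$ has $D$ children of level $i$.

*Step 1: events.* For $I$ of level $i_0$, let $E_j(I)=\{|\sum_{t\in I}v_{jt}|>\zeta|I|\}$. Whenever the events of level $i$ have been defined, let $p_i$ be their largest probability. By F1, $\mathrm{Var}(\sum_{t\in I}v_{jt})\le C|I|^{2-a_0}$. Chebyshev's inequality gives $p_{i_0}\le C\zeta^{-2}D^{-8}\le CD^{-6}$.

Suppose the events of level $i\ge i_0$ are defined, with $E_j(I)\in\mathcal F_I$ and $p_i\le p_{i_0}$. For $J$ of level $i+1$, apply Lemma 2 to its children with $\delta=\zeta^2\ge D^{-2}$. The quantity (8) satisfies
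$$
\omega_i\le D^2p_i+8C_0D^{6-ai}\le1/(2D)
$$
for large $T$, since $ai\ge8$. Call the resulting event $H_J$, and define
$$
E_j(J)=H_J\cap\{E_j(I)\text{ occurs for at least }2^{h+1}\text{ children }I\text{ of }J\}\in\mathcal F_J.
$$
Then $p_{i+1}\le p_i(2\omega_i)^h\le p_iD^{-h}$, so the construction continues up to level $m$.

*Step 2: the top level.* For $i>i_0$ we have $p_i\le D^{-h}$. Since $h\to\infty$ and $m$ is fixed, $2\omega_i\le D^{7-ai}$ for $i_0<i<m$ and large $T$. Therefore
$$
\log_2\frac1{p_m}\ge h\log_2D\sum_{i=i_0+1}^{m-1}(ai-7)=(\Gamma_m+o(1))(\log_2T)^2.
$$
Thus $Np_m\to0$. With probability tending to one, no event of level $m$ occurs.

*Step 3: sums.* We claim that if $I$ has level $i\ge i_0$ and $E_j(I)$ does not occur, then
$$
\Big|\sum_{t\in I}v_{jt}\Big|\le\big(2(i-i_0)+1\big)\zeta|I|+\sum_{J\subseteq I}|J|\,1_{H_J^c}, \tag{9}
$$
where $J$ ranges over the intervals of level above $i_0$.

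For $i=i_0$ this is the definition of $E_j(I)$. For $i>i_0$ it is trivial if $H_I$ fails. If $H_I$ holds, fewer than $2^{h+1}\le2\zeta D$ children have their event occur, and these children contribute at most $2\zeta|I|$. The induction hypothesis applies to the other children, which proves (9).

At level $m$, the last sum in (9) does not depend on $j$ and has expectation at most $m\zeta^2D^m$. Hence $\max_j|\sum_tv_{jt}|=O_p(\zeta T)=O_p(T^{1-1/m^2})$. ∎

**Lemma 4.** *Let $s>2$, assume DGP(3) with $a>s/(s-2)$, and put $B=T^{1/(2(s-1))}$. For $j\le N$, let $v_{jt}$ be centred and $\sigma(z_t)$-measurable, with $|v_{jt}|\le2B$ and $\|v_{jt}\|_{L^s}\le2$. There are $c_0,C_1>0$, depending only on $(a,s)$, such that $\log N\le c_0(\log T)^2$ implies*
$$
\max_j\Big|\sum_{t\le T}v_{jt}\Big|=O_p\big(N^{C_1/\log T}\sqrt{T\log T}\big).
$$

*Proof.* The condition $a>s/(s-2)$ is equivalent to
$$
\frac1{a+1}<\frac12-\frac1{2(s-1)}.
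$$
Choose $\beta$ strictly between these two numbers and put $L_0=\lceil T^\beta\rceil$. There is $\nu\in(0,1/8)$, depending only on $(a,s)$, such that for large $T$
$$
(T/L_0)\,\alpha(L_0)\le T^{-4\nu},\qquad BL_0\le T^{1/2-4\nu}. \tag{10}
$$

*Step 1: one sum.* Let $I$ be an interval whose length $L$ is a multiple of $L_0$. We show that
$$
P\Big(\Big|\sum_{t\in I}v_{jt}\Big|>4b(L)\Big)\le T^{-3\nu},\qquad b(L):=C\big(\sqrt{L\log T}+BL_0\log T\big), \tag{11}
$$
for a suitable $C$ and large $T$.

Divide $I$ into blocks of length $L_0$. Let $S$ be the sum over the odd blocks, and let $S^*$ be the sum of independent copies of these block sums. At most $2T/L_0$ of the block sums are non-zero.

Since $a(1-2/s)>1$, F1 gives $\mathrm{Var}(S^*)\le CL$. Each block sum is bounded by $2BL_0$. Bernstein's inequality therefore gives $P(|S^*|>b(L))\le2/T$.

Apply F1 to real and imaginary parts, one block at a time. This shows that the characteristic functions of $S$ and $S^*$ differ everywhere by at most $32(T/L_0)\alpha(L_0)$. Fix a smooth $\psi$ with $1_{[-1,1]}\le\psi\le1_{[-2,2]}$. Its Fourier transform is integrable, so Fourier inversion gives
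$$
P(|S|>2b(L))\le1-E\psi\big(S/b(L)\big)\le P(|S^*|>b(L))+CT^{-4\nu}.
$$
The same bound holds for the even blocks, and (11) follows.

*Step 2: few children have large sums.* Put
$$
h=\Big\lceil\frac{2\log(NT)}{\nu\log T}\Big\rceil,\qquad D=\big\lceil2^{(h+1)/\nu}\big\rceil.
$$
Then $2^{h+1}\le D^\nu$ and $D\le CN^{C_1/\log T}$, where $C_1$ depends only on $\nu$. Choose $c_0$ so small that $D\le T^{\nu/4}$ for large $T$.

Let $L_i=L_0D^i$, and let $m$ be the first index with $L_m\ge T$. Partition $\{1,\dots,L_m\}$ into intervals of length $L_i$, for $i=0,\dots,m$. The number of intervals of positive level is at most $2D^{m-1}\le2T/L_0$.

To each such interval $J$ apply Lemma 2, with the events (11) for its children, $p=T^{-3\nu}$ and $\delta=L_0T^{-1-\nu}$. By (10), the quantity (8) satisfies
$$
\omega\le9D^4T^{-3\nu}\le T^{-\nu},\qquad\text{so}\qquad\omega^h\le(NT)^{-2}.
$$
Hence the following holds outside an event of probability at most $2T^{-\nu}+4/(NT)$. For every $j$ and every $J$, fewer than $D^\nu$ children of $J$ have a sum exceeding the threshold in (11).

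*Step 3: recursion.* Let $M_i$ be the largest absolute sum over all $j$ and all intervals of length $L_i$. On the event of Step 2,
$$
M_{i+1}\le4D\,b(L_i)+D^\nu M_i,\qquad M_0\le2BL_0.
$$
We have $L_{m-1-l}\le TD^{-l}$, $D^{m-1}\le T$ and $m\le1+\log_2T$. Iteration gives
$$
M_m\le CD\sqrt{T\log T}\sum_{l\ge0}D^{(\nu-1/2)l}+CDm\,T^\nu BL_0\log T\le CD\sqrt{T\log T},
$$
where the last step uses (10). The bound on $D$ completes the proof. ∎

### A.2. Proofs of the propositions

**Proof of Proposition 1.** Put $s=r/2>1$. After rescaling by a constant, assume $E|v_{jt}|^s\le1$. By Markov's inequality, $\max_j\|v_j\|_{s,T}\le NT$ with probability at least $1-1/T$.

For $B\ge1$ and $A\in\{1,2,4,\dots,2^{\lceil\log_2(NT)\rceil}\}$, let $v_{jt}^A$ be the centred version of
$$
A^{-1}v_{jt}\,1\{|v_{jt}|\le AB\}.
$$
These variables are bounded by $2B$ and have $L^s$ norm at most 2. The number of pairs $(j,A)$ is $N'\le N(2+\log_2(NT))$.

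For each $j$, choose $A$ in the grid with $1\vee\|v_j\|_{s,T}\le A\le2(1\vee\|v_j\|_{s,T})$. Then
$$
\frac1T\sum_t|v_{jt}|\,1\{|v_{jt}|>AB\}\le\frac{A^s}{(AB)^{s-1}}=AB^{1-s}.
$$
For every deterministic $A$ in the grid, the corresponding average of expectations is at most $(AB)^{1-s}\le AB^{1-s}$. The maximum in the proposition is therefore at most
$$
\frac2T\max_{j,A}\Big|\sum_tv_{jt}^A\Big|+4B^{1-s}. \tag{12}
$$

In case (A), $s>2$ and $r/(r-4)=s/(s-2)$. Take $B=T^{1/(2(s-1))}$, so that $B^{1-s}=T^{-1/2}$, and take $c_1=c_0/2$. For large $T$, Lemma 4 applies to the $N'$ sequences. Since $(N')^{C_1/\log T}=O(N^{C_1/\log T})$, the bound (12) is $O_p(\varepsilon_T(N))$.

In case (B), $N'$ satisfies the hypothesis of Lemma 3 with $\gamma/2$ in place of $\gamma$, for large $T$. Let $c$ be the resulting exponent, and take $B=T^{c/2}$. Applying the lemma to $v_{jt}^A/(2B)$ shows that (12) is $O_p(T^{-c/2}+T^{-c(s-1)/2})$. Take $c_2=\min\{1,c,c(s-1)\}/2$. ∎

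**Proof of Proposition 2.** Apply Proposition 1 to the products $x_{it}x_{jt}$. By the Cauchy–Schwarz inequality, their empirical norms of order $r/2$ are at most $\ell_i\ell_j$. Thus
$$
\max_{i,j}\frac{|\widehat\Omega_{ij}-\Omega_{ij}|}{\ell_i\ell_j}=O_p\big(\varepsilon_T(n^2)\big).
$$
By DGP(2) and Jensen's inequality, $E\ell_j^2\le1+C_0^{2/r}$, so
$$
\bar\ell^{\,2}=O_p(q). \tag{13}
$$
Every $b$ in the cone of RE satisfies $\sum_j\ell_j|b_j|\le4\bar\ell\|b\|$. Uniformly over the cone, therefore,
$$
|b'(\widehat\Omega-\Omega)b|\le O_p\big(q\,\varepsilon_T(n^2)\big)\|b\|^2=o_p(1)\|b\|^2.
$$
Since $b'\Omega b\ge2\kappa\|b\|^2$, RE follows. ∎

**Proof of Proposition 3.** Put $b=\widetilde\theta-\theta_0$. Comparing the criterion (2) at $\widetilde\theta$ and at $\theta_0$ gives, on $\mathcal A_T$,
$$
b'\widehat\Omega b+\mu\sum_{j>q}\ell_j|b_j|\le3\mu\sum_{j\le q}\ell_j|b_j|\le3\mu\bar\ell\|b\|.
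$$
So $b$ lies in the cone of RE, and $\|b\|\le3\mu\bar\ell/\kappa<\eta$. For $j>q$ it follows that $\theta_j^*=0$, and hence $\widehat\theta(2)=0$. For $j\le q$ we have $|\widetilde\theta_j|>\theta_{\min}-\eta\ge\theta_{\min}/2\ge\eta$, and hence $w_j\le(2/\theta_{\min})^\tau$.

Vectors supported on the first $q$ coordinates lie in the cone, so the leading block satisfies $\widehat\Omega_{11}\succeq\kappa I_q$. Consequently
$$
\|\widehat\theta_{ols}(1)-\theta_0(1)\|=\|\widehat\Omega_{11}^{-1}g(1)\|\le\frac{\mu\bar\ell}{2\kappa}\le\frac\eta6.
$$
The first-order condition for (3) is
$$
2T\,\widehat\Omega_{11}\big[\widehat\theta(1)-\widehat\theta_{ols}(1)\big]=-\lambda\,(w_js_j)_{j\le q}
$$
for some $s_j\in[-1,1]$. This gives the second bound in (4). ∎

### A.3. Proofs of the theorems

**Proof of Theorem 1.** Apply Proposition 1 to $v_{jt}=x_{jt}u_t$. These variables are centred, and $\|v_j\|_{r/2,T}\le\ell_j\|u\|_{r,T}$ with $\|u\|_{r,T}=O_p(1)$. Hence
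$$
\max_j|g_j|/\ell_j=O_p\big(\varepsilon_T(n)\big).
$$
Now $P(\mathcal A_T)\to1$ by R1, $P(\mathcal B_T)\to1$ by (13) and R2, and $P(\mathcal R_T)\to1$ by RE.

On the intersection of these events, Proposition 3 and R3 give $\widehat\theta(2)=0$ and
$$
\|\widehat\theta(1)-\theta_0(1)\|\le\theta_{\min}/12+o(T^{-1/2}).
$$
Since $\varepsilon_T(n)\ge T^{-1/2}$, PARAM makes the right-hand side smaller than $\theta_{\min}$ for large $T$. ∎

**Proof of Theorem 2.** The bounds (4) hold with probability tending to one, as just shown. By R3, the second of them is $o(T^{-1/2})$. The statement for unit vectors follows from the Cauchy–Schwarz inequality. ∎

**Proof of Corollary 1.** In part 1, DIM(A) holds for both $n$ and $n^2$, and both rates are of order $\sqrt{\log T/T}$. In part 2, DIM(B) holds for both, and the rates are negative powers of $T$. In each case PARAM holds and Proposition 2 gives RE. ∎

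**Proof of Theorem 3.**

*Step 1: the regression.* Under $P_j$, at a fixed date, the variables $x_{it}$ with $i\ne j$ are independent fair signs, independent of $(\sigma_t,x_{jt})$. Also $\sigma_t=x_{jt}e_{jt}$, and $e_{jt}$ is independent of $x_{jt}$. Hence $\Omega=I_n$ and $E[y_t\mid x_t]=x_{jt}$. Stationarity, the zero means and the bound 3 are immediate from (6).

*Step 2: RE.* Write $\xi_t=(\xi_{1t},\dots,\xi_{nt})'$. Conditionally on all the $\xi_{it}$, the matrices $x_tx_t'$ are independent, their entries are bounded by one, and
$$
E[\widehat\Omega\mid\xi]=\frac34I_n+\frac1{4T}\sum_t\xi_t\xi_t'\succeq\frac34I_n.
$$
By Hoeffding's inequality, the largest entrywise deviation from this matrix is $O_p(\sqrt{\log n/T})=o_p(1)$, uniformly in $j$. Here all loadings equal one and $q=1$, so $\sum_i|b_i|\le4\|b\|$ on the cone. RE follows with $\kappa=1/2$.

*Step 3: reduction of the mixing bound.* The vector $z_t$ is a function of the values at $t$ of independent regime processes and of i.i.d. sequences. By F3, it suffices to show that one regime process $(\xi_t)$ has maximal correlation at most $Ck^{-a}$ between dates $t\le0$ and dates $t\ge k$. We may assume $k\ge4$.

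Let $V$ be the number of dates $t\le0$ in the regime containing $0$. Let $W$ be the number of dates $t\ge k$ in the regime containing $k$. By the renewal property, the past is a function of $(V,\xi_0)$ and of earlier durations and signs that are independent of everything later. The future has the analogous representation in terms of $(W,\xi_k)$.

The maximal correlation is therefore at most that between $(V,\xi_0)$ and $(W,\xi_k)$. By the Cauchy–Schwarz inequality, the square of the latter is at most the $\chi^2$ divergence of their joint law from the product of its marginals.

Let $\bar f$ be the mean duration, and put $F(v)=\sum_{i\ge v}f(i)$. Let $R_i$ be as in F4, with $R_i=0$ for $i<0$. Both $V$ and $W$ have mass function $F(v)/\bar f$. The probability that $(V,W)=(v,w)$ and that $0$ and $k$ lie in the same regime is
$$
\Delta_1(v,w)=f(v+w+k-1)/\bar f.
$$
The probability that $(V,W)=(v,w)$ and that they lie in different regimes is
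$$
\frac1{\bar f}\sum_{i,l\ge0}f(v+i)\,R_{k-1-i-l}\,f(w+l)=:\frac{F(v)F(w)}{\bar f^{\,2}}+\Delta_2(v,w).
$$
The two signs are equal in the first case and independent in the second. Hence
$$
\chi^2\le C\sum_{v,w\ge1}\frac{\Delta_1(v,w)^2+\Delta_2(v,w)^2}{F(v)F(w)}. \tag{14}
$$

*Step 4: the term $\Delta_2$.* Put $d_k=\sup_{i\ge k/2-1}|R_i-1/\bar f|$. Separating the terms with $i,l<k/4$ from the others gives
$$
|\Delta_2(v,w)|\le d_kF(v)F(w)+F(v+k/4)F(w)+F(v)F(w+k/4).
$$
Since $F$ is non-increasing and summable, the contribution to (14) is at most $C\{d_k^2+\sum_vF(v+k/4)\}$. The law (5) has all moments, so by F4 this tends to zero faster than every power of $1/k$.

*Step 5: the term $\Delta_1$.* For $0\le i\le v/\log(ev)$ we have $\log^2(v+i)-\log^2v\le2\log(2v)\,i/v\le2$. Therefore
$$
F(v)\ge c\,f(v)\,v/\log(ev).
$$
Put $z=v+w+k-1$, $p=\log(z/v)$ and $p'=\log(z/w)$. Then $p,p'\in[0,\log z]$. Also $p+p'\ge\log4$, because $z^2\ge4vw$.

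The function $\varphi(p)=p(2\log z-p)$ is concave and increasing on $[0,\log z]$ and vanishes at zero, so it is subadditive there. As $z\ge4$, it follows that
$$
2\log^2z-\log^2v-\log^2w=\varphi(p)+\varphi(p')\ge\varphi(\log4)=4\log2\,\log z-\log^24.
$$
By (5), $f(z)^2/(f(v)f(w))\le Cz^{-2a'}$. Since $z\ge k$ and $z^2\ge vw$, we have $z^{-2a'}\le k^{-2a}(vw)^{-\gamma}$. The contribution of $\Delta_1$ to (14) is thus at most
$$
Ck^{-2a}\sum_{v,w\ge1}\frac{\log(ev)\log(ew)}{(vw)^{1+\gamma}}\le Ck^{-2a}.
$$
All constants in Steps 3–5 depend only on $(a,\gamma)$. This proves part 1.

*Step 6: selection is impossible.* Let $Q$ be the model (6) in which all $n$ sequences $(\xi_{it})_t$ are regime processes. Let $G_j=\{\xi_{j1}=\dots=\xi_{jT}=1\}$. The law of the sample under $P_j$ equals its law under $Q(\,\cdot\mid G_j)$.

The event $G_j$ occurs if a positive regime of length $T$ starts at date 1. Hence
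$$
Q(G_j)\ge\frac{f(T)}{2\bar f}=c\,T^{-(a'/2)\log_2T}.
$$
The events $\{\operatorname{supp}\check\theta=\{j\}\}$, $j\le n$, are disjoint. Therefore
$$
\frac1n\sum_{j=1}^nP_j\big(\operatorname{supp}\check\theta=\{j\}\big)
\le\frac1n\sum_{j=1}^n\frac{Q(\operatorname{supp}\check\theta=\{j\})}{Q(G_j)}
\le C\,T^{-(\gamma/2)\log_2T}\to0.\qquad∎
$$
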